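\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,bm,enumerate,array}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\mat}[1]{\bm{\mathrm{#1}}}
\newcommand{\matA}{\mat{A}}
\newcommand{\matB}{\mat{B}}
\newcommand{\matC}{\mat{C}}
\newcommand{\matD}{\mat{D}}
\newcommand{\matE}{\mat{E}}
\newcommand{\matG}{\mat{G}}
\newcommand{\matH}{\mat{H}}
\newcommand{\matM}{\mat{M}}
\newcommand{\matQ}{\mat{Q}}
\newcommand{\matX}{\mat{X}}
\newcommand{\matY}{\mat{Y}}
\newcommand{\matZ}{\mat{Z}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\FS}[1]{\|#1\|_F^2}
\newcommand{\Exp}{\mathbb{E}}
\DeclareMathOperator{\rank}{rank}

\title{Adaptive Column Selection via a Column Swap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive sampling builds a column subset of a data matrix in rounds, each
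round working on what the earlier ones failed to capture. Paul,
Magdon-Ismail and Drineas bounded the error of such a scheme when the
rounds use an arbitrary relative-error column selection algorithm. We give
a simpler proof of their theorem, with the same constants. In a suitable
orthonormal basis, we swap a block of columns between the current
approximation and the optimal one. The swap preserves the sum of their
squared errors, and the theorem follows from this identity. The proof uses
neither singular value inequalities nor the spectral norm.
\end{abstract}

\section{Introduction}

The columns of a data matrix $\matA\in\mathbb{R}^{m\times n}$ usually
stand for measured features. A low-rank approximation built from a few of
them is therefore easier to interpret than one built from singular
vectors. This leads to the following problem.

\medskip\noindent
{\bf Column Subset Selection Problem, CSSP:} Given $\matA$ and a budget
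$c$, choose $c$ columns of $\matA$, collected in a matrix $\matC$, so that
the projection $\matC\matC^+\matA$ onto their span is close to $\matA$ in
the Frobenius norm.

\medskip\noindent
A relative-error CSSP-algorithm competes with the best rank-$k$
approximation of its input. Paul, Magdon-Ismail and Drineas~\cite{PMD15}
showed that $t$ adaptive calls to any such algorithm compete with the best
rank-$tk$ approximation, up to explicit correction terms. The algorithm
and the theorem below are theirs. Our contribution is a shorter and more
elementary proof.

\subsection{Notation}

We write $[\matX,\matY]$ for two matrices placed side by side, $\matX_S$
for the columns of $\matX$ with indices in a set $S$, and $\matX^+$ for
the pseudoinverse. The span of a matrix means its column span, so
$\matC\matC^+$ is the orthogonal projector onto the span of $\matC$. The
sum of the squared entries of $\matX$ is $\FS{\matX}$. For an integer
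$j\ge0$, $\matX_j$ is the singular value decomposition of $\matX$
truncated to $j$ terms; in particular $\matX_0=\zero$, and $\matX_j=\matX$
when $j\ge\rank(\matX)$. We use just two properties of $\matX_j$: it
minimizes $\FS{\matX-\matM}$ over matrices $\matM$ of rank at most $j$,
and its columns lie in the span of $\matX$.

\subsection{Our Contribution: A Proof by Swapping Columns}

We first recall the algorithm of~\cite{PMD15}.

\begin{center}
\fbox{\parbox{0.86\textwidth}{
{\bf Input:} $\matA\in\mathbb{R}^{m\times n}$; rank parameter $k$; number
of rounds $t$; budget $c$ per round.\\
{\bf Output:} an index set $S$ with $|S|\le tc$, and $\matC=\matA_S$.\\[4pt]
1: \ $S\gets\emptyset$ and $\matE^0\gets\matA$.\\
2: \ {\bf for} $\ell=1,\ldots,t$ {\bf do}\\
3: \ \quad Run a CSSP-algorithm on $\matE^{\ell-1}$ to get a set $S_\ell$
of $c$ indices.\\
4: \ \quad $S\gets S\cup S_\ell$.\\
5: \ \quad $\matC\gets\matA_S$ and
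$\matE^\ell\gets\matA-(\matC\matC^+\matA)_{\ell k}$.\\
6: \ {\bf return} $\matC,S$.
}}\\[5pt]
{\bf Algorithm 1:} Adaptive sampling~\cite{PMD15}.
\end{center}

The subroutine in Step 3 is a black box with the following guarantee.

\begin{definition}[Relative-error CSSP-algorithm]\label{def:rel}
An algorithm $\mathcal{A}(\matX,k,c)$ has relative error $\epsilon(c,k)$
if it returns a possibly random set $S$ of $c$ indices such that
$\matC=\matX_S$ obeys\footnote{In~\cite{PMD15} the guarantee is stated for
$k<\rank(\matX)$ and is applied in every round. If $tk<\rank(\matA)$,
every input in Step 3 does have rank above $k$. To define the algorithm
for all $t$, we let $\mathcal{A}$ return spanning columns when
$\rank(\matX)\le k$, so that both sides are zero. This is possible because
the guarantee forces $c\ge k$, as a matrix with $k$ unit singular values
and one tiny one shows.}
\[
\Exp\left[\FS{\matX-(\matC\matC^+\matX)_k}\right]
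\le(1+\epsilon(c,k))\,\FS{\matX-\matX_k}.
\]
\end{definition}

\begin{theorem}[{\cite[Theorem 1]{PMD15}}]\label{thm:main}
Let $\matA\in\mathbb{R}^{m\times n}$ and $k<\rank(\matA)$. Suppose Step 3
of Algorithm 1 calls a CSSP-algorithm with relative error
$\epsilon=\epsilon(c,k)$. Then the output $\matC$ after $t\ge1$ rounds
satisfies
\[
\Exp\left[\FS{\matA-(\matC\matC^+\matA)_{tk}}\right]
\le(1+\epsilon)\FS{\matA-\matA_{tk}}
+\epsilon\sum_{i=1}^{t-1}(1+\epsilon)^{t-i}\FS{\matA-\matA_{ik}}.
\]
\end{theorem}

\noindent{\bf Comments.}
\begin{enumerate}[{\bf 1.}]\itemsep0pt
\item
The difficulty is to show that the residual always admits a good rank-$k$
correction, however the earlier rounds turned out. In~\cite{PMD15} this is
done through the spectrum. The spectral-norm Eckart--Young theorem gives a
Weyl inequality; the errors are expanded into squared singular values; the
top $k$ singular values of the residual are bounded one by one; and the
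sums are reassembled into errors. We replace all four steps by exhibiting
the correction. It is a block of at most $k$ columns of $\matA_{\ell k}$,
after a change of basis.
\item
We keep from~\cite{PMD15} the round-by-round structure and the observation
that Step 5 does at least as well as adding the new correction to the old
approximation. We track the excess of the error over the optimum, which
reduces their induction on the full bound to a one-line recurrence.
\item
The statement in~\cite{PMD15} assumes $\epsilon<1$. Neither proof needs
this assumption.
\end{enumerate}

\subsection{Related Work}

Additive-error column sampling goes back to~\cite{FKV04}, and its adaptive
use to~\cite{DRVW06,DV06}. Relative-error algorithms are given
in~\cite{DMM08,BMD14}, and the one in~\cite{BMD14} satisfies
Definition~\ref{def:rel} with $\epsilon(c,k)\approx2k/c$. The closest work
to ours is~\cite{PMD15}, which contains the only earlier proof of
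Theorem~\ref{thm:main} that we know of, as well as experiments with
Algorithm 1. A related guarantee for deflation in principal component
analysis, stated in terms of captured variance, appears
in~\cite[Theorem 1]{JKLPPT24}. Its proof is also spectral and rests on
Cauchy interlacing.

The ideas behind our argument are classical. We choose the basis by the
dimension count familiar from the Courant--Fischer theorem. The textbook
proof that the greedy algorithm finds best-fit
subspaces~\cite[Chapter 3]{BHK20} likewise adapts a basis of the optimal
subspace to the current one. Moving part of an optimal solution into a
greedy one is the exchange method of matroid theory~\cite{Edmonds71}. What
we add is the observation that such an exchange gives an exact identity
for two arbitrary low-rank matrices, and that this identity suffices for
Theorem~\ref{thm:main}.

\section{Proof of Theorem~\ref{thm:main}}

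The proof needs one lemma. It moves rank from one approximation of $\matA$
to another without changing their total error.

\begin{lemma}[Column swap]\label{lem:swap}
Let $\matA,\matB,\matY\in\mathbb{R}^{m\times n}$ with $\rank(\matY)\le r$
and $\rank(\matB)\le r+k$. There is a matrix $\matD$ with
$\rank(\matD)\le k$ and $\rank(\matB-\matD)\le r$ such that
\[
\FS{\matA-(\matY+\matD)}+\FS{\matA-(\matB-\matD)}
=\FS{\matA-\matY}+\FS{\matA-\matB}.
\]
\end{lemma}

\begin{proof}
Let $d=\rank(\matB)-r\le k$. If $d\le0$, take $\matD=\zero$. Otherwise the
null space of $\matY$, having codimension at most $r$, meets the row space
of $\matB$ in dimension at least $d$. Choose an orthogonal matrix $\matQ$
whose first $d$ columns lie in this intersection and whose first $d+r$
columns span the row space of $\matB$. Multiplying every matrix on the
right by $\matQ$ preserves ranks and Frobenius norms. So we may assume
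that, in blocks of $d$, $r$ and $n-d-r$ columns,
\[
\matY=[\zero,\matY',\matY''],\qquad \matB=[\matG,\matH,\zero].
\]
Take $\matD=[\matG,\zero,\zero]$, so that
\[
\matY+\matD=[\matG,\matY',\matY''],\qquad
\matB-\matD=[\zero,\matH,\zero].
\]
The rank bounds follow by counting nonzero columns. Since $\matY$ and
$\matB$ have only traded their first blocks, each column of $\matA$ is
compared with the same two vectors on both sides of the identity.
\end{proof}

We turn to the theorem. Put $a_\ell=\FS{\matA-\matA_{\ell k}}$. Fix a
round $\ell\ge1$ and condition on the earlier rounds. The input to Step 3
is $\matE=\matE^{\ell-1}=\matA-\matY$, where $\matY$ has rank at most
$r=(\ell-1)k$ and lies in the span of the columns already chosen
($\matY=\zero$ if $\ell=1$). Let $\matC'=\matE_{S_\ell}$ and
$\matZ=(\matC'{\matC'}^+\matE)_k$, and let $\matC$ be the columns of
$\matA$ held at the end of the round.

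Every $\matM$ in the span of $\matC$ satisfies
$\FS{\matA-\matM}=\FS{\matA-\matC\matC^+\matA}+\FS{\matC\matC^+\matA-\matM}$.
Hence $(\matC\matC^+\matA)_{\ell k}$ is closest to $\matA$ among such
matrices of rank at most $\ell k$. One of them is $\matY+\matZ$, because
$\matC'=\matA_{S_\ell}-\matY_{S_\ell}$ lies in the span of $\matC$. Thus
$\FS{\matE^\ell}\le\FS{\matE-\matZ}$, and Definition~\ref{def:rel} gives
\begin{equation}\label{eq:round}
\Exp\left[\FS{\matE^\ell}\;\middle|\;\text{earlier rounds}\right]
\le(1+\epsilon)\FS{\matE-\matE_k}.
\end{equation}
Now apply Lemma~\ref{lem:swap} with $\matB=\matA_{\ell k}$. As
$\rank(\matD)\le k$ and $\rank(\matB-\matD)\le(\ell-1)k$,
\begin{equation}\label{eq:swap}
\FS{\matE-\matE_k}+a_{\ell-1}
\le\FS{\matE-\matD}+\FS{\matA-(\matB-\matD)}
=\FS{\matE}+a_\ell.
\end{equation}
Let $\delta_\ell=\Exp\left[\FS{\matE^\ell}\right]-a_\ell$ be the expected
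excess error, so that $\delta_0=0$. Substituting \eqref{eq:swap} into
\eqref{eq:round} and averaging over the earlier rounds gives
$\delta_\ell+a_\ell\le(1+\epsilon)(\delta_{\ell-1}+a_\ell)$. That is,
\[
\delta_\ell\le(1+\epsilon)\delta_{\ell-1}+\epsilon a_\ell,
\qquad\text{and so}\qquad
\delta_t\le\epsilon\sum_{i=1}^{t}(1+\epsilon)^{t-i}a_i.
\]
Adding $a_t$ to both sides gives Theorem~\ref{thm:main}. \qed

\medskip
The swap also explains why the benchmark advances by $k$ in each round.
Taking $\matD$ away from $\matA_{\ell k}$ leaves a matrix of rank at most
$(\ell-1)k$, so it costs at least $a_{\ell-1}-a_\ell$. Giving $\matD$ to
the current approximation gains exactly what was lost.

\section{Conclusion}

The adaptive sampling bound of~\cite{PMD15} follows, at full strength,
from one column swap per round. The swap relies on two features of the
squared Frobenius norm: it is invariant under an orthogonal change of
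basis, and it is a sum over columns. The spectral norm has only the first
feature, and entrywise $\ell_p$ losses with $p\ne2$ have only the second.
We do not know whether an approximate swap gives useful bounds for
adaptive sampling under those measures of error.

\end{document}
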